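# Necessary and Sufficient Conditions for Harmonic Pole Placement in Controllable Periodic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which closed loop dynamics, Jordan structure included, can be imposed on a controllable linear time periodic system by a memoryless state feedback having the period of the plant. With complex gains, the harmonic Sylvester equation has an invertible solution for some value of its free parameter if and only if Rosenbrock's inequalities hold at every phase of the period. When they hold and the open and closed loop spectra are disjoint, almost every complex trigonometric polynomial of sufficiently high degree is a suitable parameter. For real plants, real target monodromy matrices and real gains, the same inequalities together with finitely many sign conditions are necessary and sufficient. In both cases, every feasible placement is achieved exactly by a gain with finitely many harmonics. Examples show that a test at a single phase is not enough and that the sign conditions cannot be dropped.

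## I. Introduction

Harmonic modeling represents a Linear Time Periodic (LTP) system by a time invariant system of infinite dimension [2]. In this framework, Riedinger and Daafouz [1, Theorem 4] place the poles at the locations given by a matrix $\Lambda$ by solving a Sylvester equation with a free parameter $G(t)$. Their theorem requires the solution to be invertible. They give a sufficient condition for the targets $\Lambda=-J^*-\alpha Id$, where $J$ is the open loop Floquet matrix. They also show that observability of $(G,\Lambda)$ does not guarantee invertibility, and they ask how $G$ should be chosen.

Several related results are known in the time domain. Brunovský [3] proved that controllability allows one to assign, as characteristic multipliers, the spectrum of any real matrix with positive determinant. This does not prescribe the Jordan structure at repeated multipliers. For time invariant systems with constant gains, the possible structures are given by Rosenbrock's theorem [5]. Other works use different controllers: feedback from the sampled state [4], output controllers in discrete time [6], or gains acting over a horizon that need not be the period [7].

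The closest recent result is due to Liu, Zhang and Tsiotras [9], who extend the work of Abdelgalil and Georgiou [8]. They find all real closed loop transition matrices on an interval that splits into five pieces, each with a Gramian of the same rank as the whole interval. This assumption can fail when the actuated directions switch during the period.

We assume only controllability and obtain the following results.

- Over $\mathbb C$, Theorem 2 characterizes the targets $\Lambda$ for which a suitable $G$ exists. Under the spectral assumption of [1], a generic trigonometric polynomial of sufficiently high degree is then suitable. This answers the question of [1].
- Over $\mathbb R$, Theorem 3 gives the complete characterization. It involves sign conditions beyond the positivity of the determinant.
- Theorem 4 shows that finitely many harmonics in the gain suffice for every feasible placement.

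Section II states the problem and recalls Rosenbrock's theorem. The three theorems are proved in Section III. Section IV revisits the example of [1] and gives two counter-examples.

**Notation:** $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\mathrm j$ is the imaginary unit. We write $X'$ for the transpose, $X^*$ for the conjugate transpose, $Id$ for the identity and $e_1,e_2,\dots$ for the canonical basis. The block Toeplitz operator of a periodic matrix function is written with the corresponding calligraphic letter, and $\mathcal I$ is the infinite identity matrix.

## II. Preliminaries and problem formulation

Consider the system
$$\dot x=A(t)x+B(t)u,\tag{1}$$
where $A\in L^2([0,T],\mathbb F^{n\times n})$ and $B\in L^\infty([0,T],\mathbb F^{n\times m})$ are $T$-periodic. Its harmonic model is $\dot X=(\mathcal A-\mathcal N)X+\mathcal BU$, with $\mathcal N:=Id\otimes \mathrm{diag}(\mathrm j\omega k,\ k\in\mathbb Z)$ and $\omega:=2\pi/T$.

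Let $\dot\Phi=A\Phi$, $\Phi(0)=Id$, and let $\Psi:=\Phi(T)$ be the monodromy matrix. Set
$$b:=\Phi^{-1}B,\qquad W(s,t):=\int_s^t b(\tau)b(\tau)^*d\tau,\qquad R(s,t):=\operatorname{range}W(s,t).$$
The space $R(s,t)$ is the set of all integrals $\int_s^t bu$, and bounded inputs $u$ suffice to fill it. We have $R(r,t)=R(r,s)+R(s,t)$ for $r\le s\le t$. Since $b(t+T)=\Psi^{-1}b(t)$,
$$R(t,t+kT)=\sum_{l=0}^{k-1}\Psi^{-l}R(t,t+T).\tag{2}$$

**Definition 1.** System (1) is *controllable* if $R(0,nT)=\mathbb F^n$. We set
$$r_k:=\min_{t}\ \dim R(t,t+kT),\qquad k\ge1.$$

For a controllable system, $R(t,t+kT)=\mathbb F^n$ when $k$ is large. Hence $r_n=n$, by (2) and the Cayley–Hamilton theorem. The Gramian of the harmonic model over a time $\tau$ is the Toeplitz operator of $t\mapsto\Phi(t)W(t-\tau,t)\Phi(t)^*$. Definition 1 is therefore equivalent to exact controllability at some time, in the sense of [1].

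**Definition 2.** An invertible matrix $M$ is *assignable over $\mathbb F$* if there is a $T$-periodic gain $K\in L^\infty([0,T],\mathbb F^{m\times n})$ such that the monodromy matrix of $A-BK$ is similar to $M$.

The design of [1] uses the $T$-periodic solutions of
$$\dot P=A(t)P-P\Lambda-B(t)G(t),\tag{3}$$
where $G\in L^\infty$ is $T$-periodic. Its harmonic form is $(\mathcal A-\mathcal N)\mathcal P-\mathcal P(\Lambda\otimes\mathcal I-\mathcal N)=\mathcal B\mathcal G$. The operator $\mathcal P$ is invertible exactly when $\det P(t)\ne0$ for all $t$, and we then call $P$ *invertible*. In that case $K:=GP^{-1}$ gives
$$\mathcal P^{-1}(\mathcal A-\mathcal N-\mathcal B\mathcal K)\mathcal P=\Lambda\otimes\mathcal I-\mathcal N .$$

**Proposition 1.** A gain $K$ assigns $M=e^{\Lambda T}$ if and only if $K=GP^{-1}$ for some periodic $G\in L^\infty$ and some invertible periodic solution $P$ of (3).

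*Proof.* Given $G$ and $P$, the matrix $P(t)e^{\Lambda t}$ is a fundamental matrix of $A-BK$. The monodromy matrix is therefore $P(0)MP(0)^{-1}$. Conversely, let $\Phi_K$ be the closed loop transition matrix from time $0$, with $\Phi_K(T)=YMY^{-1}$. Take $P(t):=\Phi_K(t)Ye^{-\Lambda t}$ and $G:=KP$. ∎

Let $\psi_1,\dots,\psi_p$ be the monic nonconstant invariant factors of $M$, with $\psi_{j+1}$ dividing $\psi_j$. Let $d_1\ge\dots\ge d_p$ be their degrees, and set
$$\delta_k:=\sum_{j=1}^p\min(k,d_j).$$
We recall Rosenbrock's theorem, with its majorization condition written in terms of conjugate partitions.

**Theorem 1 (Rosenbrock [5]).** Let $(F,H)$ be a controllable pair of constant matrices over $\mathbb F$, and let $M\in\mathbb F^{n\times n}$. There is a matrix $X$ over $\mathbb F$ such that $F+HX$ is similar to $M$ if and only if
$$\operatorname{rank}[H,FH,\dots,F^{k-1}H]\ge\delta_k\quad\text{for all }k\ge1.$$

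**Remark 1.** Take for $(F,H)$ chains of integrators of lengths $\kappa_l$, with $\sum_l\kappa_l=n$. The columns of $YM-FY$ lie in the range of $H$ exactly when the rows of $Y$ are chains $w_l,w_lM,\dots,w_lM^{\kappa_l-1}$. Thus such chains can form a basis if and only if $\sum_l\min(k,\kappa_l)\ge\delta_k$ for all $k$.

Our problem is to find all matrices assignable over $\mathbb C$ and over $\mathbb R$, and to choose $G$ in (3) accordingly.

## III. Main results

### A. Harmonic pole placement with complex gains

**Theorem 2.** Let (1) be controllable, let $\Lambda\in\mathbb C^{n\times n}$, and set $M:=e^{\Lambda T}$.

(a) Equation (3) has an invertible periodic solution for some complex periodic $G\in L^\infty$ (that is, $M$ is assignable over $\mathbb C$) if and only if
$$r_k\ge\delta_k,\qquad k=1,\dots,n.\tag{4}$$

(b) Assume (4), and assume that $\Psi$ and $M$ have no common eigenvalue. There is $h_0$ with the following property. For every $h\ge h_0$, the complex trigonometric polynomials $G(t)=\sum_{|k|\le h}G_ke^{\mathrm j\omega kt}$ for which the unique periodic solution of (3) is invertible form an open set whose complement has Lebesgue measure zero.

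*Proof.* Let $E$ be the complex vector space of periodic pairs $(P,G)$ solving (3), with $G\in L^\infty$. Put $Z:=\Phi^{-1}Pe^{\Lambda t}$ and $U:=-Ge^{\Lambda t}$. Equation (3) and the periodicity of $P$ become
$$\dot Z=bU,\qquad Z(t+T)=\Psi^{-1}Z(t)M.\tag{5}$$

*Step 1: invertibility at one time.* Fix $t$. A solution of $\dot Z=bU$ on $[t,t+T]$, with $U$ bounded, extends to an element of $E$ if it satisfies the boundary condition in (5). Hence $Y$ is the value $Z(t)$ of an element of $E$ if and only if the columns of $\Psi^{-1}YM-Y$ lie in $R(t,t+T)$.

For invertible $Y$, this means that $YMY^{-1}=\Psi+HX$ for some $X$, where $H:=\Psi W(t,t+T)$. By (2),
$$\operatorname{rank}[H,\Psi H,\dots,\Psi^{k-1}H]=\dim R(t,t+kT).$$
By Theorem 1, some element of $E$ is invertible at $t$ if and only if $\dim R(t,t+kT)\ge\delta_k$ for all $k$. In particular, (4) is necessary.

*Step 2: invertibility at all times.* Let $E_0\subset E$ be a finite dimensional subspace that contains, for each $t\in[0,T]$, an element invertible at $t$. We claim that the elements of $E_0$ that are singular somewhere form a closed set of measure zero.

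Cover $[0,T]$ by finitely many compact intervals $\Delta$, on each of which some element $Z_0$ of $E_0$ is invertible. It suffices to treat one such interval. The set of elements singular somewhere on $\Delta$ is closed, by compactness. Fix an element $Z$ of $E_0$ and put
$$q(t,\zeta):=\det\big(Z(t)+\zeta Z_0(t)\big),\qquad(t,\zeta)\in\Delta\times\mathbb C .$$
This polynomial in $\zeta$ has degree exactly $n$. Its coefficients are Lipschitz in $t$, by (5). Every zero of $q$ thus belongs to one of the sets
$$\Omega_\nu:=\{(t,\zeta):\ \partial_\zeta^{\nu-1}q=0,\ \partial_\zeta^{\nu}q\ne0\},\qquad 1\le\nu\le n.$$

Write $g:=\partial_\zeta^{\nu-1}q$. Near a point of $\Omega_\nu$ there are constants $c_1,c_2>0$ such that
$$|g(t,\zeta)-g(t,\tilde\zeta)|\ge c_1|\zeta-\tilde\zeta|,\qquad |g(t,\tilde\zeta)-g(\tilde t,\tilde\zeta)|\le c_2|t-\tilde t|.$$
Two points of $\Omega_\nu$ in this neighborhood therefore satisfy $|\zeta-\tilde\zeta|\le(c_2/c_1)|t-\tilde t|$. Countably many such neighborhoods cover $\Omega_\nu$.

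Consequently, the values of $\zeta$ for which $q(\cdot,\zeta)$ vanishes somewhere lie in countably many Lipschitz images of subsets of $\mathbb R$. They have zero area in $\mathbb C$. Fubini's theorem along the complex lines parallel to $Z_0$ proves the claim.

*Step 3: conclusion.* Assume (4). By Step 1, for each $t$ some element of $E$ is invertible at $t$, and hence near $t$. By compactness, finitely many such elements span a space $E_0$ as in Step 2. This proves (a).

Under the assumption of (b), the map $Y\mapsto\Psi^{-1}YM-Y$ is bijective. So (3) has a unique periodic solution, and $G\mapsto P$ is linear and continuous from $L^1$ to $C^0$. Trigonometric polynomials are dense in $L^1$, so the finitely many elements above can be chosen with $G$ a trigonometric polynomial. Let $h_0$ be the largest of their degrees. For $h\ge h_0$, apply Step 2 to the space of all pairs with $G$ of degree at most $h$. ∎

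**Remark 2.** The eigenvalue assumption in (b) is the spectral assumption of [1, Theorem 4]. Part (b) is a periodic counterpart of the generic choice of parameter in the Sylvester method for time invariant systems [14]. Since $\delta_1=n$ for a scalar matrix, part (a) shows that every $\Lambda$ can be placed over $\mathbb C$ if and only if $W(t,t+T)$ is invertible for every $t$.

### B. A finite model for real gains

Step 2 has no real counterpart, because a Lipschitz curve can fill an interval of $\mathbb R$. In this subsection and the next, system (1) is real and controllable, and $M$ is real and invertible. We first replace the system by a finite list of vectors.

Let $S(s,t)$ be the set of values $Z(t)$ of the solutions of $\dot Z=bFZ$, $Z(s)=Id$, where $F$ is any real bounded matrix function. Then
$$Id\in S(s,t),\qquad S(r,t)=S(s,t)S(r,s)\quad(r\le s\le t).$$
Taking $F=-K\Phi$ shows that the real closed loop monodromy matrices form the set $\Psi S(0,T)$.

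For a subspace $L\subset\mathbb R^n$, define the group
$$\Gamma(L):=\{g\in\mathbb R^{n\times n}:\ \operatorname{range}(g-Id)\subset L,\ \det g>0\}.$$
A matrix $g$ with $\operatorname{range}(g-Id)\subset L$ preserves $L$ and satisfies $\det g=\det g|_L$.

Call $[s,t]$ *regular* if it contains five subintervals $[s_i,t_i]$, with disjoint interiors, such that $R(s_i,t_i)=R(s,t)$. The next lemma is [9, Theorem 2]. We include its argument, which needs only that $b$ be bounded and measurable.

**Lemma 1.** If $[s,t]$ is regular, then $S(s,t)=\Gamma(R(s,t))$.

*Proof.* Put $L:=R(s,t)$. The inclusion $S(s,t)\subset\Gamma(L)$ is clear, so assume $L\neq0$. Let $\mathscr Q$ be the cone of symmetric positive definite operators on $L$. Number the five subintervals in time order and view $W_i:=W(s_i,t_i)$ as an element of $\mathscr Q$.

Let $g\in\Gamma(L)$ satisfy $g|_L=W_iQ$ with $Q\in\mathscr Q$. The path
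$$Z(\tau):=Id+W(s_i,\tau)W_i^{-1}(g-Id)$$
joins $Id$ to $g$ and solves $\dot Z=bU$ with $U$ bounded. Put $\Theta:=W_i^{-1/2}W(s_i,\tau)W_i^{-1/2}$, so that $0\le\Theta\le Id$ on $L$. Then
$$\det Z(\tau)=\det\big(Id-\Theta+\Theta^{1/2}W_i^{1/2}QW_i^{1/2}\Theta^{1/2}\big)>0 .$$
Taking $F:=UZ^{-1}$ gives $g\in S(s_i,t_i)$.

For invertible $X$ we have $\mathscr QX=(X')^{-1}\mathscr Q$. Hence $W_5\mathscr Q\cdots W_1\mathscr Q=X_0\mathscr Q^5$ for some $X_0$ with positive determinant. By Ballantine's theorem [10], every real matrix with positive determinant is a product of five symmetric positive definite matrices.

So any $g\in\Gamma(L)$ agrees on $L$ with a product $g_5\cdots g_1$, where $g_i\in\Gamma(L)$ and $g_i|_L\in W_i\mathscr Q$. Replace $g_5$ by $g(g_4\cdots g_1)^{-1}$, which has the same restriction to $L$. This gives $g\in S(s,t)$. ∎

**Lemma 2.** The period $[0,T]$ has a finite partition into regular intervals. For each piece, in time order, list five times a basis of its space $R$ (once suffices in dimension one, and nothing is listed in dimension zero). Call the resulting list $\beta_1,\dots,\beta_N$, and extend it to all integer indices by $\beta_{i+N}:=\Psi^{-1}\beta_i$. Then
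$$S(0,T)=\Gamma(\mathbb R\beta_N)\cdots\Gamma(\mathbb R\beta_1),\tag{6}$$
$$r_k=\min_{t\in\mathbb Z}\ \dim\operatorname{span}(\beta_{t+1},\dots,\beta_{t+kN}).\tag{7}$$

*Proof.* We partition an arbitrary interval $[s,t]$ by induction on the dimension of $L:=R(s,t)$. If $L=0$, the interval is regular. Otherwise put $s_0:=s$ and
$$s_{l+1}:=\max\{\tau\in[s_l,t]:\ R(s_l,\tau)\ne L\}.$$
The maximum exists because the rank of $W$ is lower semicontinuous. One of the following cases occurs.

- If $s_{10}=t$, the induction hypothesis applies to each $[s_l,s_{l+1}]$.
- If $s_0<\dots<s_{10}$, then $R(s_{2l},s_{2l+2})=L$ for $l=0,\dots,4$. So $[s,t]$ is regular.
- If $s_{l+1}=s_l<t$ for some $l$, then $R(s_l,\tau)=L$ for all $\tau\in(s_l,t]$. By semicontinuity, each such $\tau$ admits $\tilde\tau\in(s_l,\tau)$ with $R(\tilde\tau,\tau)=L$. Repeating this five times shows that $[s,t]$ is regular.

Now apply Lemma 1 to a piecewise constant function $b$ that runs five times through a basis of $L$, and also to each of its constant pieces. This expresses $\Gamma(L)$ as the product of the corresponding groups $\Gamma(\mathbb R\beta_i)$. Lemma 1, applied to the pieces of the partition, then gives (6).

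Let $t$ lie in a piece $[t_1,t_2]$ with space $L$. Then $R(t,t_2)=L$ or $R(t_1,t)=L$. Accordingly, $R(t,t+kT)$ contains $R(t_1,t_1+kT)$ or $R(t_2,t_2+kT)$. So the minimum defining $r_k$ is attained at an endpoint of a piece. The same holds for the minimum in (7), because a cut inside five copies of a basis leaves a full copy on one side. At the endpoints the two families of spaces coincide, which proves (7). ∎

For piecewise analytic $A$ and $B$, the intervals of analyticity form a regular partition.

Until the end of Section III-C, $t$ denotes an integer and congruences are modulo $N$. Any $nN$ consecutive vectors $\beta_i$ span $\mathbb R^n$, by (7). We may therefore define
$$f(i):=\min\{l>i:\ \beta_i\in\operatorname{span}(\beta_{i+1},\dots,\beta_l)\}.\tag{8}$$
By minimality, there is a unique number $\gamma_i$, and it is nonzero, such that
$$\beta_i-\gamma_i\beta_{f(i)}\in\operatorname{span}(\beta_{i+1},\dots,\beta_{f(i)-1}).\tag{9}$$
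Clearly $\gamma_{i+N}=\gamma_i$. For $\Psi=Id$, formula (8) gives the juggling pattern used for positroid varieties in [11].

**Definition 3.** A *pattern* of period $N$ is a bijection $f:\mathbb Z\to\mathbb Z$ such that $f(i+N)=f(i)+N$ and all *lengths* $\ell(i):=f(i)-i$ are positive. Put
$$I_t:=\{i:\ i\le t<f(i)\},\qquad h_k(t):=\#\{i\le t:\ f(i)>t+kN\}.$$
The set $I_t$ is obtained from $I_{t-1}$ by replacing $f^{-1}(t)$ with $t$. We require the common cardinality of these sets to be the size $n$ of $M$.

- The pattern is *admissible* if $h_k(t)\le n-\delta_k$ for all $t$ and all $k\geq1$.
- A *frame* is a sequence of real rows $v_i$ such that $v_{i+N}=v_iM$ and $D_t:=\det(v_i)_{i\in I_t}\ne0$ for all $t$.
- The *pivot* $a_t$ of a frame is the coefficient of $v_{f^{-1}(t)}$ when $v_t$ is expanded in the basis $(v_i)_{i\in I_{t-1}}$.
- $\Sigma(f,M)$ is the set of sign vectors $(\operatorname{sgn}a_t)_{t\in\mathbb Z/N}$ of all frames.

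The pivots are $N$-periodic, and $a_t=\pm D_t/D_{t-1}$ with a sign that does not depend on the frame.

Each residue class contributes to $I_t$ a chain $w,wM,\dots,wM^{\kappa-1}$, possibly empty. The same class contributes $\max(\kappa-k,0)$ to $h_k(t)$. By Remark 1, $D_t$ is a nonzero polynomial in $v_1,\dots,v_N$ if and only if $h_k(t)\le n-\delta_k$ for all $k$. Since $D_{t+N}=D_t\det M$, a pattern is admissible if and only if it has a frame.

**Lemma 3.** The map (8) is a pattern. It is admissible if and only if (4) holds. Moreover, $M$ is assignable over $\mathbb R$ if and only if
$$(\operatorname{sgn}\gamma_{f^{-1}(t)})_{t\in\mathbb Z/N}\in\Sigma(f,M).$$

*Proof.* An index $i\le t$ belongs to $I_t$ exactly when $\beta_i\notin\operatorname{span}(\beta_{i+1},\dots,\beta_t)$. Therefore
$$\#\{i\in I_t:\ i>s\}=\dim\operatorname{span}(\beta_{s+1},\dots,\beta_t).$$
It follows that $\#I_t=n$ for all $t$, so every $t$ has exactly one preimage under $f$. It also follows that $h_k(t)=n-\dim\operatorname{span}(\beta_{t+1},\dots,\beta_{t+kN})$. With (7), this proves the first two assertions.

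Write $\beta_i=\sum_{l=i+1}^{f(i)}c_{il}\beta_l$, with $c_{i+N,l+N}=c_{il}$. Define
$$\varphi_i(t):=\beta_i-\sum_{l=i+1}^{t}c_{il}\beta_l\quad\text{for }i\in I_t,\qquad \varphi_i(t):=0\quad\text{otherwise}.$$
The vectors $\varphi_i(t)$, $i\in I_t$, form a basis. Indeed, $\varphi_i(t)$ lies in $\operatorname{span}(\beta_i,\dots,\beta_t)$ but not in $\operatorname{span}(\beta_{i+1},\dots,\beta_t)$. Furthermore,
$$\varphi_i(t)-\varphi_i(t-1)\in\mathbb R\beta_t,\qquad\varphi_t(t)=\beta_t,\qquad\varphi_i(f(i)-1)=\gamma_i\beta_{f(i)}.\tag{10}$$

By (6), $M$ is assignable if and only if $\Psi g_N\cdots g_1=Z_0MZ_0^{-1}$ for some $g_t\in\Gamma(\mathbb R\beta_t)$ and some real invertible $Z_0$. Setting $Z_t:=g_tZ_{t-1}$, this is equivalent to the existence of real invertible matrices $Z_t$, $t\in\mathbb Z$, such that
$$\operatorname{range}(Z_t-Z_{t-1})\subset\mathbb R\beta_t,\qquad Z_{t+N}=\Psi^{-1}Z_tM,\qquad\frac{\det Z_t}{\det Z_{t-1}}>0.\tag{11}$$

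Expand $Z_t=\sum_{i\in I_t}\varphi_i(t)v_i(t)$. By (10), the first condition in (11) says that the columns of $Z_t-\sum_{i\in I_{t-1}}\varphi_i(t)v_i(t-1)$ lie in $\mathbb R\varphi_t(t)$. This means that the rows $v_i(t)=v_i$ do not depend on $t$.

Since $\varphi_{i+N}(t+N)=\Psi^{-1}\varphi_i(t)$, the second condition then reads $v_{i+N}=v_iM$. Invertibility of all $Z_t$ says that $v$ is a frame.

Finally, consider the passage from $t-1$ to $t$ in the basis $\varphi$. The column $\gamma_{f^{-1}(t)}\beta_t$ is replaced by $\beta_t$, and multiples of $\beta_t$ are added to the other columns. Hence
$$\det Z_t/\det Z_{t-1}=a_t/\gamma_{f^{-1}(t)},\tag{12}$$
which gives the last assertion. ∎

### C. Harmonic pole placement with real gains

It remains to compute $\Sigma(f,M)$. We attach to an admissible pattern a family of *blocks* $(C,J)$. The sets $C$ partition $\mathbb Z/N$, and the sets $J$ partition $\{1,\dots,p\}$.

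The blocks are defined recursively by four moves, the empty pattern having no block. In the last three moves $N\ge2$, and $\rho$ denotes the permutation of $\mathbb Z$ that exchanges $i+lN$ and $i+1+lN$ for all $l$. After a class is deleted, the remaining integers are renumbered in order.

1. **Removal.** If $\ell(i)=d_1N$, delete the class of $i$ and the factor $\psi_1$. The blocks of $f$ are those of the remaining pattern, together with $(\{i\},\{1\})$.
2. **Contraction.** If $f(i)=i+1$, delete the class of $i$ and send $f^{-1}(i)$ to $i+1$, periodically. The blocks of $f$ are those of the new pattern, with $i$ added to the block of $i+1$.
3. **Uncrossing.** If $i+1<f(i)<f(i+1)$ and $f\rho$ is admissible, pass to $f\rho$. The blocks of $f$ are those of $f\rho$, with the blocks of $i$ and $i+1$ merged if they differ.
4. **Exchange.** If $i+1<f(i)<f(i+1)$ and $f\rho$ is not admissible, pass to $\rho f\rho$. The blocks of $f$ are those of $\rho f\rho$, with $i$ and $i+1$ exchanged.

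In the last two moves, $f\rho$ and $\rho f\rho$ are patterns because $f(i)\ne i+1$. These two moves are modeled on the recurrences by simple transpositions known for positroid varieties (see [12]). All four moves use only $f$ and the degrees $d_j$.

**Lemma 4.** The moves preserve admissibility, and every admissible pattern can be reduced to the empty one in at most $nN^3$ moves. For any such reduction, each set $C$ is a union of cycles of $f$ on $\mathbb Z/N$. If $c(C)$ is the number of these cycles, then $\Sigma(f,M)$ consists exactly of the sign vectors $\sigma$ such that
$$\prod_{t\in C}\sigma_t=(-1)^{c(C)}\prod_{j\in J}\operatorname{sgn}\psi_j(0)\quad\text{for every block }(C,J).\tag{13}$$

*Proof.* We first show that each move preserves admissibility and that the description (13) passes from the new pattern back to $f$.

*Removal.* The class of $i$ contributes a chain of length $d_1$ to every $I_t$. In a frame, all these chains span the same cyclic $M$-invariant subspace $V_1$, with minimal polynomial $\psi_1$. The relation $v_i=v_{i-d_1N}M^{d_1}$ gives $a_i=-\psi_1(0)$.

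A cyclic subspace of maximal dimension has an invariant complement. So the map induced by $M$ on the quotient by $V_1$ has invariant factors $\psi_2,\dots,\psi_p$. The other rows, taken modulo $V_1$, form a frame of the remaining pattern with the same pivots. Conversely, any frame of the remaining pattern can be lifted, once a cyclic subspace $V_1$ of dimension $d_1$ and a generator $v_i$ have been chosen. This adds to (13) the equation of the block $(\{i\},\{1\})$.

*Contraction.* The index $i$ belongs only to $I_i$. Deleting its class from a frame gives a frame of the new pattern. Its pivot at $i+1$ is $a_ia_{i+1}$, and its other pivots are unchanged. Conversely, a frame of the new pattern extends by $v_i:=\pm v_{f^{-1}(i)}$, which gives either sign to $a_i$. The number of cycles does not change, so (13) passes to $f$.

*Common setting for the last two moves.* Given a sequence $v$ for $f$, use the sequence $(v_{\rho(l)})_l$ for $f\rho$ and for $\rho f\rho$. For $t\not\equiv i$, the permutation $\rho$ preserves the set of integers $l\le t$. So the three patterns use the same rows at such $t$, and their pivots agree for $t\not\equiv i,i+1$.

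Put $x:=f^{-1}(i)$ and $y:=f^{-1}(i+1)$. Both belong to $I_{i-1}$. Let $[k,l]$ be the determinant of the rows $v_k,v_l$, followed by the rows indexed by $I_{i-1}\setminus\{x,y\}$ in a fixed order. Up to sign, the determinants at $i-1$ and $i+1$ are $[x,y]$ and $[i,i+1]$. The remaining quantities are as follows.

| Pattern | Determinant at $i$, up to sign | Pivot at $i$ | Pivot at $i+1$ |
|---|---|---|---|
| $f$ | $[i,y]$ | $[i,y]/[x,y]$ | $[i,i+1]/[i,y]$ |
| $f\rho$ | $[i+1,y]$ | $[i+1,y]/[x,y]$ | $-[i,i+1]/[i+1,y]$ |
| $\rho f\rho$ | $[x,i+1]$ | $[x,i+1]/[x,y]$ | $[i,i+1]/[x,i+1]$ |

*Uncrossing.* We claim that $\sigma\in\Sigma(f,M)$ if and only if there is $\tilde\sigma\in\Sigma(f\rho,M)$ with
$$\sigma_t=\tilde\sigma_t\quad(t\not\equiv i,i+1),\qquad\sigma_i\sigma_{i+1}=-\tilde\sigma_i\tilde\sigma_{i+1}.\tag{14}$$
The polynomial $[i+1,y]$ is nonzero. A frame of $f$ can therefore be perturbed, without changing its signs, so that it also gives a frame of $f\rho$. The table then yields (14).

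Conversely, let $v$ give a frame of $f\rho$. Replace $v_l$ by $v_l+\lambda v_{l+1}$ for all $l\equiv i$. If such an $l$ belongs to $I_t$ and $l\ne t$, then $l+1\in I_t$, because $f(l+1)>f(l)$. Thus $D_t$ is unchanged for $t\not\equiv i$, while $[i,y]$ becomes $[i,y]+\lambda[i+1,y]$. By choosing $\lambda$ we obtain frames of $f$ with either sign of $a_i$. The product $a_ia_{i+1}$ and the other pivots do not depend on $\lambda$. This proves the claim.

Now eliminate $\tilde\sigma$ from (14) and the equations (13) for $f\rho$. If $i$ and $i+1$ lie in one block, its equation changes sign. If they lie in two blocks, the two equations are replaced by their product, with the sign changed. The resulting block is invariant under $f\rho$ and $\rho$, hence under $f$. Multiplication by a transposition changes its number of cycles by one. This gives (13) for $f$.

*Exchange.* Here $[i+1,y]$ vanishes identically, since the determinants of $f\rho$ at $t\not\equiv i$ do not. The Plücker identity
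$$[x,y]\,[i,i+1]=[x,i+1]\,[i,y]-[x,i]\,[i+1,y]$$
reduces to $[x,y][i,i+1]=[x,i+1][i,y]$. So $v$ is a frame of $f$ if and only if it gives a frame of $\rho f\rho$. By the table, the pivots at $i$ and $i+1$ are exchanged. This again gives (13) for $f$.

*Termination.* Admissibility gives $h_{d_1}(t)=0$, so all lengths are at most $d_1N$. It suffices to show that, within $N$ moves, we can decrease the period or increase the maximal length.

Let $i+1$ be an index of maximal length $\ell$. If $\ell=d_1N$, apply a removal. This is always the case when $N=1$, since then $\ell=n\ge d_1$.

Otherwise $N\ge2$ and $f(i)\le i+\ell<f(i+1)$, so one of the other three moves applies at $i$. A contraction decreases $N$. An uncrossing gives $i$ the length $\ell+1$. An exchange gives $i$ the length $\rho(f(i+1))-i$, which exceeds $\ell$ unless $f(i+1)\equiv i+1$.

In the remaining case, $\ell=\kappa N$ with $\kappa<d_1$, and the class of $i+1$ is fixed by $f$. An exchange moves this class one place to the left and keeps its length. Continue with the same class, as long as only exchanges occur and the maximal length does not increase.

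These exchanges preserve the order of the integers outside the fixed class. They therefore preserve the numbers $\lceil\ell(l)/N\rceil$ attached to the other classes. Let $e\le\kappa$ be the largest of these numbers. After at most $N-2$ exchanges, the left neighbor $i$ of the fixed class satisfies $\lceil\ell(i)/N\rceil=e$. If $f(i)=i+1$, contract.

Otherwise, compare $f$ and $f\rho$. They have the same $h_k(t)$ for $t\not\equiv i$. Passing to $f\rho$ raises $h_k(i)$ by one if $f(i)\le i+kN<f(i+1)$, that is, if $e\le k\le\kappa$. The other values $h_k(i)$ are unchanged. For $e\le k\le\kappa$, only the fixed class contributes to $h_k(i)$ for $f$, and it contributes $\kappa-k$. The new value is
$$\kappa-k+1\le d_1-k\le n-\delta_k .$$
So $f\rho$ is admissible, and an uncrossing increases the maximal length. ∎

**Theorem 3.** Let (1) be real and controllable, and let $M$ be real and invertible. Define $f$ and $\gamma_i$ by (8) and (9), from any list given by Lemma 2. Then $M$ is assignable over $\mathbb R$ if and only if (4) holds and
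$$(-1)^{c(C)}\prod_{i\in C}\gamma_i\ \prod_{j\in J}\psi_j(0)>0\quad\text{for every block }(C,J)\text{ of }f.\tag{15}$$
There are at most $p$ blocks. If there is only one, (15) is equivalent to $\det M>0$.

*Proof.* The set $\Sigma(f,M)$ is nonempty exactly when $f$ is admissible, that is, when (4) holds. In that case, insert $\sigma_t=\operatorname{sgn}\gamma_{f^{-1}(t)}$ in (13). Since each $C$ is invariant under $f$, Lemmas 3 and 4 give (15).

Every set $J$ is nonempty by construction, so there are at most $p$ blocks. For any frame, (12) and $Z_N=\Psi^{-1}Z_0M$ give
$$\prod_{t=1}^N a_t/\gamma_t=\det M/\det\Psi .$$
By (13) and $\det\Psi>0$, the product of the left-hand sides of (15) has the sign of $\det M$. ∎

**Corollary 1.** Let (1) be real and controllable, and let $M$ be real with $\det M>0$. Then $M$ is assignable over $\mathbb R$ in each of the following cases:

(a) $M$ is cyclic, that is, $p=1$;

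(b) $r_1=n$ and $M$ is not a multiple of the identity.

*Proof.* (a) By (2) and controllability, $r_k\ge k=\delta_k$ for $k\le n$. There is a single block.

(b) Condition (4) holds and $N\ge n\ge2$. Since $h_1$ vanishes, $I_t\subset\{t-N+1,\dots,t\}$. Fix $t$, and let $t<s<t+N$. We claim that $D_s$ is nonzero at some real zero of $D_t$.

If a class meets $I_t$ but not $I_s$, set its rows to zero and choose the rows indexed by $I_s$ independent. Otherwise the two sets meet the same classes. Then $t,s-N\in I_t$ and $t,s\in I_s$. Choose a row $w$ such that $w$ and $wM$ are independent, and set $v_t=v_{s-N}=w$. Then $D_t=0$. The rows $v_t=w$ and $v_s=wM$ can be completed so that $D_s\ne0$. This proves the claim.

A singular $n\times n$ matrix is the product of an $n\times(n-1)$ matrix and an $(n-1)\times n$ matrix. So the real zero set of $D_t$ is the image of a Euclidean space under a polynomial map. It therefore contains a point where all $D_s$ with $s\not\equiv t$, and one cofactor of $D_t$, are nonzero. Near this point, only $D_t$ and its translates change sign.

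Hence $\Sigma(f,M)$ contains two vectors that differ exactly at $t$ and $t+1$. By (13), these two indices lie in the same block. As $t$ is arbitrary, there is a single block. ∎

**Remark 3.** Case (a) recovers Brunovský's assignment of the multipliers [3]. The exception for scalar matrices in (b) parallels the one in Sourour's factorization theorem [13].

### D. Exact placement with finitely many harmonics

Truncating a gain generally moves the poles and splits the repeated ones. This error can be cancelled with finitely many harmonics.

**Theorem 4.** Let $K_0\in L^\infty$ be a periodic gain over $\mathbb F$. There are trigonometric polynomials $K$ with values in $\mathbb F^{m\times n}$, arbitrarily close to $K_0$ in $L^1$, that give exactly the same closed loop monodromy matrix as $K_0$.

*Proof.* For $K\in L^1$, let $\dot Z_K=-bK\Phi Z_K$ with $Z_K(0)=Id$. The closed loop monodromy matrix is $\Psi Z_K(T)$. The map $\Xi(K):=Z_K(T)-Id$ is continuously differentiable from $L^1$ to the space $V$ of matrices with columns in $R(0,T)$. With $Z:=Z_{K_0}$, its derivative at $K_0$ is
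$$H\mapsto-Z(T)\int_0^TZ(t)^{-1}b(t)H(t)\Phi(t)Z(t)\,dt .$$

The function $H\Phi Z$ is arbitrary in $L^1$. Moreover, $Z(T)\int_0^TZ^{-1}bu$ is the final state of $\dot z=b(u-K_0\Phi z)$ with $z(0)=0$. Feedback does not change the reachable space, so these final states fill $R(0,T)$. The derivative is therefore onto $V$.

By density, the derivative maps some finite dimensional space $V_0$ of trigonometric polynomials isomorphically onto $V$. By the implicit function theorem, every $K_1$ close to $K_0$ in $L^1$ admits a correction $H\in V_0$ with $\Xi(K_1+H)=\Xi(K_0)$, and $H\to0$ as $K_1\to K_0$. Take for $K_1$ a trigonometric polynomial. ∎

Thus every feasible placement in Theorems 2 and 3 is realized by an operator $\mathcal K$ with banded Toeplitz blocks. The proof gives no bound on the number of harmonics.

## IV. Illustrative examples

In all three examples, $T=1$.

### A. The example of Riedinger and Daafouz

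In [1, Section IV], $n=2$ and $B=(b_{11},0)'$, where $b_{11}$ is a nonzero trigonometric polynomial. Summing the series given there yields
$$a_{21}(t)=-1-\tfrac{\sqrt2}{\pi}\big(\pi t+\ln(2\cos\pi t)\big),\qquad|t|<\tfrac12 .$$
So $b_{11}$ and $a_{21}$ are nonzero almost everywhere.

Let $\eta$ be orthogonal to $R(s,t)$, with $s<t$, and put $y:=(\Phi^*)^{-1}\eta$. Then $\dot y=-A^*y$, and $b_{11}y_1=0$ on $[s,t]$. This gives $y_1=0$, then $a_{21}y_2=0$, and finally $\eta=0$. Every Gramian $W(s,t)$ is therefore invertible, and Theorem 2(a) applies to every $\Lambda$.

For $\Lambda=\mathrm{diag}(-5,-7)$, the choice $G=[1\ \ 1]$ is reported in [1] to give a singular solution. The open loop exponents computed there are $1\pm1.64\,\mathrm j$, so the spectra are disjoint. By Theorem 2(b), almost every complex trigonometric polynomial $G$ of sufficiently high degree gives an invertible solution. By Corollary 1 and Theorem 4, the same poles are also placed exactly by a real gain with finitely many harmonics.

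### B. One phase is not enough

Let $n=2$, and let $A$ be the constant matrix for which $\Phi(t)$ is the rotation by $-\pi t/2$. Let $B(t):=\Phi(t)e_1$ on $[0,\frac12)$ and $B(t):=\Phi(t)e_2$ on $[\frac12,1)$, extended periodically.

The Gramian $W(0,1)$ is invertible, so a feedback from the state sampled at integer times can produce any monodromy matrix. However, $\Psi^{-1}e_1=e_2$. Hence $R(\frac12,\frac32)$ is spanned by $e_2$, and $r_1=1$.

For $\Lambda=-\alpha Id$ we have $\delta_1=2$. No memoryless gain of period $1$, real or complex, achieves this placement. By Step 1 in the proof of Theorem 2, $P(\frac12)$ is singular for every $G$ and every periodic solution of (3).

### C. A placement that requires a complex gain

Let $n=3$, and let $A$ be a constant real skew-symmetric matrix such that
$$\Psi=e^{A}=\begin{pmatrix}0&1&0\\1&0&0\\0&0&-1\end{pmatrix}.$$
Let $B(t):=\Phi(t)e_1$ on $[0,\frac12)$ and $B(t):=\Phi(t)e_3$ on $[\frac12,1)$, extended periodically. Lemma 2 gives $N=2$ and $(\beta_1,\dots,\beta_5)=(e_1,e_3,e_2,-e_3,e_1)$. Thus
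$$r_1=2,\quad r_2=3,\qquad f(1)=5,\quad f(2)=4,\qquad\gamma_1=1,\quad\gamma_2=-1 .$$

Take $M=\mathrm{diag}(\mu,\mu,\nu)$, with $\mu$ and $\nu$ real, nonzero and distinct. Then $\psi_1=(z-\mu)(z-\nu)$ and $\psi_2=z-\mu$, and (4) holds. Two removals give the blocks $(\{1\},\{1\})$ and $(\{2\},\{2\})$. Conditions (15) read
$$-\mu\nu>0,\qquad-\mu>0 .$$

Consequently, $\Lambda=\mathrm{diag}(-1,-1,-2)$ is placed by a complex gain but by no real gain of period $1$, although $\det e^{\Lambda}>0$. For every small real $\varepsilon\ne0$, the target $\mathrm{diag}(-1,-1+\varepsilon,-2)$ is placed by a real gain, by Corollary 1(a).

## V. Conclusion

For controllable LTP systems, the invertibility hypothesis in harmonic pole placement can be replaced by necessary and sufficient conditions on the plant and the target. Over $\mathbb C$, these are the rank inequalities (4). When they hold and the spectra are disjoint, a generic trigonometric polynomial of sufficiently high degree can serve as the parameter $G$. Over $\mathbb R$, the sign conditions (15) must be added, and there is no other obstruction. Every feasible placement is achieved exactly with finitely many harmonics. Bounds on their number and on the size of the gain remain to be found.
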